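\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\IV}{\mathrm{IV}}
\newcommand{\reg}{\mathrm{reg}}

\title{\bf Minimax Optimality of Kernel Instrumental Regression\\ Has a Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the learning rate of kernel instrumental variable regression (KIV) is minimax for all kernels. For eigenvalue decay $j^{-1/p}$, smoothness $\beta$ and link exponent $\gamma>1$, Meunier, Li, Christensen and Gretton proved the rate $n^{-\beta/(\beta+p+\gamma-1)}$. Their matching lower bound assumes that some instrument satisfies the link condition in both directions, which can fail even for the Laplace kernel. We remove this assumption and find a threshold. If $\gamma\ge 1+p$, the exponent is minimax for every kernel. If $\gamma<1+p$, there are kernels for which it is not, with or without identification. In identified models, kernels with the same eigenvalue decay then realize every exponent up to that of ordinary regression, and KIV can be polynomially suboptimal for every value of its regularization parameter. For Sobolev and Mat\'ern kernels on a cube, the rate is minimax for all $\gamma$. The lower bounds build instruments from Kashin representations. The faster rates come from an orthonormal system on which every conditional expectation is nearly a blockwise multiple of an isometry.
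\end{abstract}

\section{Introduction}

Nonparametric instrumental variable (NPIV) regression \cite{NP} seeks the effect of a regressor $X$ on an outcome $Y$ when both depend on an unobserved variable $U$. An instrument $Z$ is available, and
\begin{equation}\label{eq:model}
Y=h_0(X)+U,\qquad \E[U\mid Z]=0 .
\end{equation}
Conditioning on $Z$ gives the inverse problem $\cT h_0=\E[Y\mid Z]$, where $\cT f\doteq\E[f(X)\mid Z]$.

Meunier, Li, Christensen and Gretton \cite{MLCG} analyzed the kernel instrumental variable (KIV) estimator of \cite{SSG}. Their bound involves the eigenvalue decay $p$ of the kernel, the smoothness $\beta$ of the target, and a link exponent $\gamma$ that limits how weak the instrument can be. With a sufficiently accurate first stage, the squared $L_2$ error is of order $n^{-r_{\IV}}$. For ordinary regression the minimax rate is $n^{-r_{\reg}}$, whichever kernel with that decay is used \cite{CD,FS}. Here
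\[
r_{\IV}\doteq\frac{\beta}{\beta+p+\gamma-1},\qquad r_{\reg}\doteq\frac{\beta}{\beta+p}.
\]
This suggests that $\gamma-1$ is always the price of working with an instrument.

The lower bound supporting this conclusion is conditional. It postulates an instrument for which $\cT^*\cT$ is comparable to a power of the kernel integral operator, and \cite{MLCG} verify this for periodic Sobolev kernels. In a general inverse problem one may simply take such a power as the forward map. A conditional expectation, however, must preserve constants and nonnegativity. It is therefore unclear whether any instrument is as weak as the link condition permits.

\medskip\noindent
We answer this question as follows.
\begin{itemize}
\item \textbf{Optimality for every kernel when $\gamma\ge1+p$.} The minimax exponent is $r_{\IV}$. We assume neither the existence of a special instrument nor any structure of the domain or the eigenfunctions.
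\item \textbf{All possible exponents when $\gamma<1+p$.} In identified models, the minimax exponents of kernels with decay $p$ fill the interval $[r_{\IV},r_{\reg}]$. The price of the instrument can thus disappear. The exponent can also exceed $r_{\IV}$ when non-identified models are allowed.
\item \textbf{Suboptimality of KIV.} Below the threshold, there is a kernel for which KIV misses the minimax rate by a power of $n$ for every regularization parameter.
\item \textbf{Sobolev kernels.} On a cube, these kernels have minimax rate $n^{-r_{\IV}}$ for all $\gamma$. This includes cases where the existence assumption of \cite{MLCG} is false.
\end{itemize}

\subsection{Related Works}

Hall and Horowitz \cite{HH} measure smoothness in the singular basis of $\cT$, so their lower bound is free to choose that basis. When the smoothness scale is fixed in advance, the lower bounds of \cite{CR,CC,Kim,MLCG} assume that the operator smooths sufficiently on that scale. Baquet and Van Bever \cite{BV} recently extended the upper bounds for KIV to general link functions and misspecified targets, under a two-sided link. Andrews \cite{And} constructs complete distributions from orthonormal expansions, using boundedness and summability to keep the density nonnegative. We know of no earlier result deciding whether a one-sided link determines the minimax rate for a general kernel.

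Our tools come from other areas. Unbiased quantization through Kashin representations \cite{Kas,LV} is used for statistical queries and private mean estimation \cite{FGV,CKO}. We use it to build instruments with few values. Our orthonormal system is inspired by the random spaces with few bounded operators of Gluskin and Szarek \cite{Glu,Sza}. Its analysis starts from a block version of the Gaussian deviation estimates of Gordon and Schechtman \cite{Gor,Sch}.

\section{Background}

\subsection{Notation}

All variables take values in standard Borel spaces, and $X\in E_X$ has a fixed law $\pi_X$. We write $\|\cdot\|$ for $L_2$ and operator norms, $\langle\cdot,\cdot\rangle$ for the $L_2$ inner product, $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm. The $L_2$-orthogonal projection onto $W$ is $P_W$. We set $I_k\doteq\{j:2^{k-1}\le j<2^k\}$. Constants $c,C$ and terms $o(1)$ may depend on the kernel and on fixed parameters, but never on the instrument.

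An \emph{instrument} is any variable $Z$ jointly distributed with $X$. Its operator $\cT$ is a contraction. To \emph{mix} instruments $Z_k$ with probabilities $w_k$ means to draw an independent label $\kappa$ with law $(w_k)$ and report $(\kappa,Z_\kappa)$. The mixture satisfies
\begin{equation}\label{eq:mix}
\|\cT f\|^2=\sum_k w_k\|\cT_kf\|^2 .
\end{equation}

\subsection{Reproducing Kernel Hilbert Spaces}

Let $k_X$ be a kernel with RKHS $\cH$ and integral operator $L_X$. The positive eigenvalues of $L_X$ are $\mu_1\ge\mu_2\ge\cdots$, with orthonormal eigenfunctions $e_j$. From now on, a \emph{kernel} means a pair $(k_X,\pi_X)$ with the following properties, for a fixed $p\in(0,1)$.

\begin{assumption}\label{as:ker}
$k_X$ is measurable, $\cH$ is separable, $k_X(x,x)\le1$, and $\mu_j\asymp j^{-1/p}$.
\end{assumption}

For $f$ in the closed span of the $e_j$, put $\|f\|_a^2\doteq\sum_j\mu_j^{-a}\langle f,e_j\rangle^2$. We identify functions that agree almost surely. Then $\|f\|_{\cH}=\|f\|_1$ and $\sum_j\mu_je_j^2\le1$ almost surely \cite{SS}.

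A kernel is of \emph{Sobolev type} if $E_X=[0,1]^{d_X}$, $\pi_X$ has a density bounded above and away from zero, and $\cH=H^\nu(E_X)$ with equivalent norms, where $p=d_X/(2\nu)$. Mat\'ern kernels are examples.

\section{Instrumental Variable Estimation with RKHS}

Let $F_*(Z)\doteq\E[k_X(\cdot,X)\mid Z]$ and $C_F\doteq\E[F_*(Z)\otimes F_*(Z)]$, so that $\langle f,C_Ff\rangle_{\cH}=\|\cT f\|^2$. Let $\Pi$ be the $\cH$-orthogonal projection onto $(\ker C_F)^\perp$. Following \cite{MLCG}, we suppose that \eqref{eq:model} has a solution in $\cH$. The target is the solution $h_*=\Pi h_*$ of least RKHS norm. The model is \emph{identified} if $\Pi=I$.

The optimality result of \cite{MLCG} concerns the regime in which the first-stage error is negligible. We therefore give estimators the law of $(X,Z)$ together with $n$ independent pairs $(Z_i,Y_i)$. Remark~\ref{rem:stage1} treats an estimated first stage. With
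\[
\hat C_F\doteq\frac1n\sum_{i=1}^nF_*(Z_i)\otimes F_*(Z_i),\qquad \hat b\doteq\frac1n\sum_{i=1}^nY_iF_*(Z_i),
\]
the KIV estimator is $\bar h_\lambda\doteq(\hat C_F+\lambda)^{-1}\hat b$. Our upper bounds use a Tikhonov step followed by a truncation:
\begin{equation}\label{eq:est}
\hat h_J\doteq\sum_{j\le J}\big\langle (C_F+\mu_J^\gamma)^{-1}\hat b,\,e_j\big\rangle\,e_j .
\end{equation}

\section{Ill-posedness}

Fix $\gamma>1$ and put $\theta\doteq(\gamma-1)/p$, so that $\mu_j^{\gamma-1}\asymp j^{-\theta}$. The threshold $\gamma=1+p$ corresponds to $\theta=1$.

\begin{assumption}[Link condition]
For a constant $R\in(0,1]$,
\begin{equation}\label{link}
\|\cT f\|\ge R\,\|L_X^{(\gamma-1)/2}f\|\qquad\text{for all }f\in\Pi\cH. \tag{LINK}
\end{equation}
\end{assumption}

This is the condition of \cite{MLCG}, written in $L_2$. Their lower bound also assumes that some instrument satisfies
\begin{equation}\label{link+}
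\|\cT f\|\asymp\|L_X^{(\gamma-1)/2}f\|\qquad\text{for all }f\in\cH. \tag{LINK+}
\end{equation}

\begin{example}[Laplace kernel]\label{ex:lap}
Since $|\E f(X)|\le\|\cT f\|$, \eqref{link+} implies $\sum_j\mu_j^{1-\gamma}\langle e_j,1\rangle^2<\infty$. Take $k_X(x,x')=e^{-|x-x'|}$ and the uniform law on $[0,1]$. The symmetric eigenfunctions are $\cos(w_i(x-\frac12))$, where $w_i\tan(w_i/2)=1$ and $w_i\asymp i$. Their eigenvalues are $2/(1+w_i^2)$ and their integrals are $2\cos(w_i/2)/w_i^2$. The series thus contains terms of order $i^{2\gamma-6}$. For $\gamma\ge5/2$, no instrument satisfies \eqref{link+}.
\end{example}

A lower bound needs only many weak directions. They need not be eigenfunctions.

\begin{definition}
An instrument is \emph{$(d,s)$-hard} if it satisfies \eqref{link} with $\Pi=I$, and $\|\cT f\|^2\le s\|f\|^2$ on some $d$-dimensional subspace of $\operatorname{span}\{e_1,\dots,e_{4d}\}$.
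\end{definition}

\begin{proposition}[Existence of hard instruments]\label{prop:hard}
If $\gamma>1+p$, or if the kernel is of Sobolev type, there are $R,C>0$ such that $(d,Cd^{-\theta})$-hard instruments exist for all large $d$. If $\gamma=1+p$, then for each $\epsilon\in(0,1)$ there are $R,C>0$ such that $(d,Cd^{\epsilon-1})$-hard instruments exist for all large $d$.
\end{proposition}

Below the threshold, positivity can rule out hard instruments. Let $N_l\doteq2^{6l^5}$ and consider the Cantor space
\[
E_\star\doteq\prod_{l\ge1}\big(\{\pm1\}\times\{1,\dots,N_l\}\times\{\pm1\}\big),
\]
with the uniform product law and coordinates $X_l=(\varepsilon_l,\omega_l,\eta_l)$.

\begin{proposition}[Rigidity]\label{prop:rigid}
There is an orthonormal system $(f_{l,j})_{l\ge1,\,j\le2^l}$ on $E_\star$ with the following properties. Each $f_{l,j}$ is a centered function of $(\varepsilon_l,\omega_l)$, and $|f_{l,j}|\le Cl^3$. Let $P_l$ project onto the span of the functions of level $l$, and let $\cW_M$ be the span of the levels $l\le M$. For every instrument there are $\delta_l\in[0,1]$ such that $D\doteq\sum_l\delta_lP_l$ satisfies
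\begin{equation}\label{eq:rigid}
\Big|\,\|\cT A\|_{\HS}-\|D^{1/2}A\|_{\HS}\Big|\le\tau_M\|A\|,\qquad \tau_M\doteq C\,2^{M^{1/5}},
\end{equation}
for all $M$ and all bounded operators $A$ from a Hilbert space into $\cW_M$.
\end{proposition}

The error $\tau_M$ grows more slowly than any power of $\dim\cW_M$. An instrument therefore has nearly the same strength in most directions of a level. Now \eqref{link} forces $\|\cT\|_{\HS}^2$ to be at least of order $d^{1-\theta}$ on the first $d$ eigenfunctions. When $\theta<1$, this exceeds the error in \eqref{eq:rigid}. Strength that is required in a few directions then spreads to many others.

\section{Minimax Learning Rates}

\begin{assumption}[Source and moment conditions]\label{as:src}
For fixed $\beta\in[1,\gamma+1]$ and $B,\sigma,L>0$, we have $\|h_*\|_\beta\le B$ and $\E[|Y-\cT h_*|^q\mid Z]\le\frac12q!\,\sigma^2L^{q-2}$ for all integers $q\ge2$.
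\end{assumption}

For a given kernel, let $\cP_R$ be the class of models satisfying \eqref{link} and Assumption~\ref{as:src}. Let $\cP_R^{\id}$ be its identified part. Define
\[
\mathfrak R_n(\cP)\doteq\inf_{\hat h}\sup_{P\in\cP}\E\|\hat h-h_*\|^2,\qquad
r(k_X)\doteq\sup\big\{a:\ \mathfrak R_n(\cP_R)=O(n^{-a})\text{ for every }R\big\}.
\]
Define $r^{\id}(k_X)$ in the same way from $\cP_R^{\id}$. Every kernel satisfies
\begin{equation}\label{eq:range}
r_{\IV}\le r(k_X)\le r^{\id}(k_X)\le r_{\reg};
\end{equation}
see Lemmas~\ref{lem:risk} and~\ref{lem:fano}.

\subsection{Above the Threshold}

\begin{theorem}[Unconditional minimax rate]\label{thm:above}
If $\gamma\ge1+p$, every kernel satisfies $r(k_X)=r^{\id}(k_X)=r_{\IV}$. Suppose moreover that $\gamma>1+p$, or instead that the kernel is of Sobolev type and $\gamma>1$ is arbitrary. Then, for all sufficiently small $R$,
\[
\mathfrak R_n(\cP_R^{\id})\asymp\mathfrak R_n(\cP_R)\asymp n^{-r_{\IV}} .
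\]
\end{theorem}

The lower bounds also hold with probability at least $1/2$, so they match the high-probability guarantees for KIV in \cite{MLCG}.

\subsection{Below the Threshold}

\begin{theorem}[All exponents occur]\label{thm:below}
For each $t\in[0,1]$ there is a continuous universal kernel $k^{(t)}$ on $E_\star$, depending only on $p$ and $t$, with the following property. For all $\gamma\in(1,1+p)$ and all sufficiently small $R$,
\[
\mathfrak R_n(\cP_R^{\id})=n^{-\frac{\beta}{\beta+p+t(\gamma-1)}+o(1)} .
\]
The estimator \eqref{eq:est} attains this rate. For such $\gamma$, the set of values of $r^{\id}$ is therefore exactly $[r_{\IV},r_{\reg}]$.
\end{theorem}

\begin{theorem}[KIV can be suboptimal]\label{thm:kiv}
Take the kernel $k^{(0)}$, $\gamma\in(1,1+p)$ and $R$ sufficiently small. For all large $n$ there is a model in $\cP_R^{\id}$ under which
\[
\inf_{\lambda>0}\ \mathbb P\Big(\|\bar h_\lambda-h_*\|^2\ge c\,n^{-\frac{\beta}{\beta+\gamma p}}\Big)\ge\frac1{24}.
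\]
\end{theorem}

Without identification, an instrument can escape \eqref{link} in a direction by ignoring that direction altogether. This does not move the threshold.

\begin{theorem}[Non-identified models]\label{thm:nonid}
There is a continuous kernel on $E_\star$ with $r(k_X)>r_{\IV}$ for all $\gamma\in(1,1+p)$.
\end{theorem}

Together with the Stage 2 bound of \cite[Appendix E]{MLCG}, these theorems give the following.

\begin{corollary}
For $\gamma>1$, the following are equivalent:
\begin{enumerate}
\item $\gamma\ge1+p$;
\item $r^{\id}(k_X)=r_{\IV}$ for every kernel;
\item $r(k_X)=r_{\IV}$ for every kernel;
\item for every kernel, every $R$ and every $a<r^{\id}(k_X)$, some sequence $\lambda_n$ gives $\|\bar h_{\lambda_n}-h_*\|^2=O_P(n^{-a})$ uniformly over $\cP_R^{\id}$.
\end{enumerate}
\end{corollary}

\begin{remark}[A jump in the minimax exponent]
For the single kernel $k^{(0)}$, the exponent $r^{\id}$ equals $\beta/(\beta+p)$ throughout $1<\gamma<1+p$. At $\gamma=1+p$ it drops to $\beta/(\beta+2p)$. This is the boundary of the range in which $L_X^{\gamma-1}$ is trace class.
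\end{remark}

\begin{remark}[Estimated first stage]\label{rem:stage1}
The minimax lower bounds hold for every first-stage sample size $m$. As in \cite{MLCG}, they place no Stage 1 smoothness restriction on the hard instrument.

For the upper bounds, assume the Stage 1 conditions of \cite[Theorem 2]{MLCG}. Half of the first-stage sample then gives an estimate $\hat F$ with sup-norm error $O_P(m^{-c})$, for some $c\in(0,\frac12]$. Estimate $C_F$ by averaging $\hat F\otimes\hat F$ over the other half. By the resolvent identity, using these estimates in \eqref{eq:est} changes $\hat h_J$ by $O_P(\mu_J^{-2\gamma}m^{-c})$. The faster rates therefore persist in probability once $m$ is a large enough power of $n$.
\end{remark}

\section{Conclusion}

For $\gamma>1$, eigenvalue decay, smoothness and the link exponent determine the minimax exponent of kernel NPIV exactly when $\gamma\ge1+p$. In that range KIV is optimal for all kernels. Below it the eigenfunctions matter, because positivity can make every admissible instrument much stronger than the link condition states.

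Some questions remain. The kernels in Theorems~\ref{thm:below}--\ref{thm:nonid} are random constructions, and we do not know whether a kernel in common use behaves like them. Below the threshold, we have found the full range of exponents only for identified models. At $\gamma=1+p$, our bounds for general kernels meet only as $R\to0$, so the rate for fixed $R$ is open.

\begin{thebibliography}{99}\small
\bibitem{And} D. W. K. Andrews. Examples of $L^2$-complete and boundedly-complete distributions. \emph{J. Econometrics} 199, 2017.
\bibitem{BV} G. Baquet and G. Van Bever. Nonparametric instrumental kernel regression: the well- and misspecified setting under general link conditions. arXiv:2611.21391, 2026.
\bibitem{CD} A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. \emph{Found. Comput. Math.} 7, 2007.
\bibitem{CKO} W.-N. Chen, P. Kairouz and A. \"Ozg\"ur. Breaking the communication-privacy-accuracy trilemma. \emph{NeurIPS}, 2020.
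\bibitem{CC} X. Chen and T. Christensen. Optimal sup-norm rates and uniform inference on nonlinear functionals of nonparametric IV regression. \emph{Quant. Econ.} 9, 2018.
\bibitem{CR} X. Chen and M. Reiss. On rate optimality for ill-posed inverse problems in econometrics. \emph{Econometric Theory} 27, 2011.
\bibitem{DS} T. Dupont and R. Scott. Polynomial approximation of functions in Sobolev spaces. \emph{Math. Comp.} 34, 1980.
\bibitem{FGV} V. Feldman, C. Guzm\'an and S. Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. \emph{SODA}, 2017.
\bibitem{FS} S. Fischer and I. Steinwart. Sobolev norm learning rates for regularized least-squares algorithms. \emph{JMLR} 21, 2020.
\bibitem{Glu} E. D. Gluskin. Diameter of the Minkowski compactum is approximately equal to $n$. \emph{Funct. Anal. Appl.} 15, 1981.
\bibitem{Gor} Y. Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.} 50, 1985.
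\bibitem{HH} P. Hall and J. Horowitz. Nonparametric methods for inference in the presence of instrumental variables. \emph{Ann. Statist.} 33, 2005.
\bibitem{Kas} B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. \emph{Izv. Akad. Nauk SSSR Ser. Mat.} 41, 1977.
\bibitem{Kim} J. Kim, D. Meunier, A. Gretton, T. Suzuki and Z. Li. Optimality and adaptivity of deep neural features for instrumental variable regression. arXiv:2501.04898, 2025.
\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{LV} Y. Lyubarskii and R. Vershynin. Uncertainty principles and vector quantization. \emph{IEEE Trans. Inform. Theory} 56, 2010.
\bibitem{MSS} A. Marcus, D. Spielman and N. Srivastava. Interlacing families IV: bipartite Ramanujan graphs of all sizes. \emph{SIAM J. Comput.} 47, 2018.
\bibitem{MLCG} D. Meunier, Z. Li, T. Christensen and A. Gretton. Nonparametric instrumental regression via kernel methods is minimax optimal. arXiv:2411.19653, 2024.
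\bibitem{Nat} F. Natterer. Error bounds for Tikhonov regularization in Hilbert scales. \emph{Appl. Anal.} 18, 1984.
\bibitem{NP} W. Newey and J. Powell. Instrumental variable estimation of nonparametric models. \emph{Econometrica} 71, 2003.
\bibitem{Sch} G. Schechtman. Two observations regarding embedding subsets of Euclidean spaces in normed spaces. \emph{Adv. Math.} 200, 2006.
\bibitem{SSG} R. Singh, M. Sahani and A. Gretton. Kernel instrumental variable regression. \emph{NeurIPS}, 2019.
\bibitem{SS} I. Steinwart and C. Scovel. Mercer's theorem on general domains. \emph{Constr. Approx.} 35, 2012.
\bibitem{Sza} S. J. Szarek. The finite dimensional basis problem with an appendix on nets of Grassmann manifolds. \emph{Acta Math.} 151, 1983.
\bibitem{Tsy} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\end{thebibliography}

\appendix
\section*{Appendices}

Section~\ref{app:risk} reduces the risk bounds to properties of $\cT$. Section~\ref{app:hard} constructs hard instruments and proves Theorem~\ref{thm:above}. Section~\ref{app:rigid} proves rigidity. Sections~\ref{app:below}--\ref{app:nonid} prove Theorems~\ref{thm:below}--\ref{thm:nonid}. The cited results (F1)--(F5) are stated in Section~\ref{app:aux}.

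\section{Two Risk Bounds}\label{app:risk}

For $a\in[1-\gamma,1]$ and $x>0$ we have $x^{\gamma-1}+x^{-1}\ge x^{-a}$. Taking $x=\mu_j\lambda^{-1/\gamma}$ and using \eqref{link} gives
\begin{equation}\label{eq:energy}
\mathcal E_\lambda(f)\doteq\|\cT f\|^2+\lambda\|f\|_{\cH}^2\ \ge\ R^2\lambda^{(\gamma-1+a)/\gamma}\|f\|_a^2,\qquad f\in\Pi\cH,\ \lambda>0 .
\end{equation}

\begin{lemma}\label{lem:risk}
Let $\lambda=\mu_J^\gamma$ and view $S\doteq(C_F+\lambda)^{-1}C_F^{1/2}$ as an operator from $\cH$ to $L_2(\pi_X)$. Uniformly over $\cP_R$,
\[
\E\|\hat h_J-h_*\|^2\le C\big(J^{-\beta/p}+v_J/n\big),\qquad v_J\doteq\sum_{j\le J}\|S^*e_j\|_{\cH}^2,
\]
and
\begin{equation}\label{eq:S}
\|\cT S\|\le1,\qquad\|S\|^2\le CJ^\theta,\qquad
\|S^*e_j\|_{\cH}^2\le\min\Big\{\frac{\mu_j}{\lambda},\ \frac{\mu_j^2\|\cT e_j\|^2}{\lambda^2}\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
For a unit vector $w\in\cH$ we have $Sw\in\Pi\cH$ and $\mathcal E_\lambda(Sw)\le1$. With \eqref{eq:energy} at $a=0$, this gives the first two bounds in \eqref{eq:S}. The third follows from $S^*e_j=\mu_j(C_F+\lambda)^{-1}C_F^{1/2}e_j$.

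The bias is handled by the usual Hilbert-scale argument \cite{Nat}. Since $\E\hat b=C_Fh_*$, the bias before truncation is $-f$, where $f\doteq\lambda(C_F+\lambda)^{-1}h_*\in\Pi\cH$. We have
\[
\mathcal E_\lambda(f)=\lambda\langle f,h_*\rangle_{\cH}\le\lambda B\|f\|_{2-\beta}.
\]
Using \eqref{eq:energy} with $a=2-\beta$ gives $\mathcal E_\lambda(f)\le C\lambda^{(\gamma-1+\beta)/\gamma}$. Using it with $a=0$ then gives $\|f\|^2\le C\mu_J^\beta$. Truncation adds at most $B^2\mu_J^\beta$ to the squared bias.

Finally, $\E[Y^2\mid Z]\le\sigma^2+B^2$. The $j$th coefficient of $\hat h_J$ therefore has variance at most $(\sigma^2+B^2)\|S^*e_j\|_{\cH}^2/n$.
\end{proof}

A uniform bound $v_J\le CJ^a$ thus yields the rate $n^{-\beta/(\beta+pa)}$. By \eqref{eq:S}, $a=1+\theta$ is always allowed, so $\mathfrak R_n(\cP_R)\le Cn^{-r_{\IV}}$.

\begin{lemma}\label{lem:fano}
Suppose that $d$ is large and that a $(d,s)$-hard instrument exists. For every estimator there is a model in $\cP_R^{\id}$ under which, with probability at least $1/2$,
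\[
\|\hat h-h_*\|^2\ge c\min\{d^{-\beta/p},\,d/(ns)\}.
\]
\end{lemma}

\begin{proof}
Put $\rho^2=c_1\min\{d^{-\beta/p},d/(ns)\}$. By the Varshamov--Gilbert bound, the weak subspace contains at least $2^{d/8}$ functions of norm at most $\rho$ at mutual distance at least $\rho/\sqrt8$. For small $c_1$, each satisfies $\|h\|_\beta^2\le\rho^2\mu_{4d}^{-\beta}\le B^2$.

As in \cite{MLCG}, set $Y=\cT h+\xi$. Here $\xi\sim N(0,\sigma_0^2)$ is independent of $(X,Z)$, and $\sigma_0$ is small enough for Assumption~\ref{as:src}. This is a model in $\cP_R^{\id}$ with target $h$. Any two of the sample laws have Kullback--Leibler divergence at most $2ns\rho^2/\sigma_0^2\le2c_1d/\sigma_0^2$. For small $c_1$, Fano's inequality \cite[Chapter 2]{Tsy} concludes.
\end{proof}

The instrument $Z=X$ is $(d,1)$-hard. This gives the last inequality in \eqref{eq:range}.

\section{Proofs of Proposition~\ref{prop:hard} and Theorem~\ref{thm:above}}\label{app:hard}

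\subsection{Analysis Outline}

It suffices to find an instrument $Z_0$ with at most $d$ values, and $s\le1$, such that
\begin{equation}\label{eq:goal}
\|L_X^{(\gamma-1)/2}f\|^2\le C_0\big(\|\cT_0f\|^2+s\|f\|^2\big),\qquad f\in L_2(\pi_X),
\end{equation}
where $C_0\ge1$ does not depend on $d$. Indeed, mix $Z_0$ and $X$ with probabilities $1-s/2$ and $s/2$. By \eqref{eq:mix}, the mixture satisfies \eqref{link} on all of $\cH$ with $R^2=1/(2C_0)$. Since $\cT_0$ has rank at most $d$, it vanishes on a $d$-dimensional subspace of $\operatorname{span}\{e_1,\dots,e_{2d}\}$. The mixture is therefore $(d,s)$-hard.

\subsection{Detailed Proof}

\begin{lemma}[Instruments with few values]\label{lem:quant}
Let $\psi:E_X\to\R^J$ satisfy $\E[\psi\psi^\top]\preceq I$, $\E|\psi|^2\le u$ and $|\psi|^2\le ua^N$ almost surely, where $u>0$, $a>1$ and $N\in\mathbb N$. For each integer $b\ge3$ there is an instrument with at most $(N+1)J2^{b+1}$ values such that
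\[
|\E[f\psi]|^2\le(1+Cau/b)\,\|\cT f\|^2,\qquad f\in L_2(\pi_X),
\]
where $C$ is universal.
\end{lemma}

\begin{proof}
Let $\rho(x)^2$ be the least of $u,ua,\dots,ua^N$ that is at least $|\psi(x)|^2$. Then $\E\rho^2\le2au$. By (F1),
\[
\psi(x)=\sum_{v\le2J}c_v(x)\phi_v,\qquad |c_v(x)|\le\bar c(x)\doteq C_1\rho(x)/\sqrt J .
\]
We take the admissible coefficients of least Euclidean norm, which are measurable in $x$. Let $\sigma_1,\dots,\sigma_b$ be the permutations of $\{1,\dots,2J\}$ given by (F2).

Given $X$, draw $V$ uniformly from $\{1,\dots,2J\}$. Then draw independent signs $\xi_1,\dots,\xi_b$ with means $c_{\sigma_i(V)}/\bar c$. Set
\[
Z\doteq(\rho(X),V,\xi_1,\dots,\xi_b),\qquad
g(Z)\doteq\frac{2J\bar c}{b}\sum_{i\le b}\xi_i\,\phi_{\sigma_i(V)} .
\]
Then $\E[g(Z)\mid X]=\psi(X)$.

Fix a unit vector $w$ and condition on $X$. Since $\sum_v(w^\top\phi_v)^2=1$, the variance of $w^\top g$ given $V$ has mean at most $2J\bar c^2/b$. Its mean given $V$ is $(2J/b)\sum_i\alpha_{\sigma_i(V)}$, where $\alpha_v\doteq c_v\,w^\top\phi_v$ and $|\alpha|\le\bar c$. By (F2), this mean has variance at most $8J\bar c^2/b$. Hence
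\[
\E(w^\top g)^2\le\E(w^\top\psi)^2+10C_1^2\,\E\rho^2/b\le1+Cau/b .
\]
Now apply Cauchy--Schwarz to $w^\top\E[f\psi]=\E[(\cT f)\,w^\top g]$.
\end{proof}

\paragraph{Case 1: $\gamma>1+p$.}
Let $\alpha\doteq(\theta-1)/2>0$. Apply Lemma~\ref{lem:quant} to $\psi=(e_j)_{j\in I_k}$ with $u=2^k$, $a=2^{k\alpha}$ and $b=3$. Since $|\psi|^2\le\mu_{2^k}^{-1}\le C2^{k/p}$, we may take $N$ independent of $k$. We obtain $Z_k$ with at most $C2^k$ values and
\[
\|\cT_kf\|^2\ge c\,2^{-k(1+\alpha)}\sum_{j\in I_k}\langle f,e_j\rangle^2 .
\]
Mix $Z_1,\dots,Z_K$ with probabilities proportional to $2^{-k\alpha}$. The normalizing constant is bounded in $K$, and $1+2\alpha=\theta$. The mixture thus satisfies \eqref{eq:goal} with $s=2^{-K\theta}$ and has at most $C2^K$ values. Take the largest $K$ with $C2^K\le d$.

\paragraph{Case 2: $\gamma=1+p$.}
Let $J=\lfloor d^{1-\epsilon}\rfloor$ and $\psi=(\mu_j^{p/2}e_j)_{j\le J}$. Lemma~\ref{lem:quant} applies with $u=C\log J$, $a=2$, $N\le C\log J$ and $b=\lceil\frac\epsilon2\log_2d\rceil$. The instrument has at most $Cd^{1-\epsilon/2}\log d\le d$ values. It satisfies \eqref{eq:goal} with $s=\mu_J^p$ and $C_0=C/\epsilon$.

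\paragraph{Case 3: Sobolev type.}
By Case 1 we may assume $\alpha\doteq\gamma-1<1$. For $i\ge0$, let $E_i$ be the $L_2(\pi_X)$-projection onto piecewise polynomials of coordinate degree at most $\lceil\nu\rceil$ on the dyadic cubes of side $2^{-i}$. The Bramble--Hilbert lemma \cite{DS} gives $\|f-E_if\|\le C2^{-i\nu}\|f\|_{\cH}$.

Put $\Delta_i=E_i-E_{i-1}$ with $E_{-1}=0$. Let $Q_k$ be the spectral projection of $L_X$ on $(4^{-(k+1)\nu},4^{-k\nu}]$. Then $\|Q_k\Delta_i\|\le C\min\{1,2^{(k-i)\nu}\}$, so
\[
2^{-k\nu\alpha}\|Q_kf\|\le C\sum_i\min\big\{2^{-(k-i)\nu\alpha},\,2^{(k-i)\nu(1-\alpha)}\big\}\,2^{-i\nu\alpha}\|\Delta_if\| .
\]
By Young's convolution inequality, for every $K$,
\begin{equation}\label{eq:sob}
\|L_X^{\alpha/2}f\|^2\le C\sum_{i\le K}4^{-i\nu\alpha}\|E_if\|^2+C4^{-K\nu\alpha}\|f\|^2 .
\end{equation}

The tensor Bernstein polynomials on a cube are nonnegative and sum to one. Let $Z_i$ report the cube containing $X$ and an index drawn with these probabilities, evaluated at $X$. Let $g(Z_i)$ be the corresponding Bernstein coefficient of $E_if$. Then $\E[g\mid X]=E_if$. Equivalence of norms on polynomials and the density bounds give $\|g\|\le C\|E_if\|$. Since $\|E_if\|^2=\E[g\,\cT_if]$, we get $\|E_if\|\le C\|\cT_if\|$.

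Mix the $Z_i$, $i\le K$, with probabilities proportional to $4^{-i\nu\alpha}$. The mixture has at most $C2^{Kd_X}$ values. By \eqref{eq:sob}, it satisfies \eqref{eq:goal} with $s=4^{-K\nu\alpha}=(2^{Kd_X})^{-\theta}$. This proves Proposition~\ref{prop:hard}.

\paragraph{Proof of Theorem~\ref{thm:above}.}
In Cases 1 and 3, apply Lemma~\ref{lem:fano} with $d\asymp n^{p/(\beta+p+\gamma-1)}$. In Case 2, it gives $r^{\id}(k_X)\le\beta/(\beta+(2-\epsilon)p)$ for every $\epsilon$. Lemma~\ref{lem:risk} supplies the upper bounds. \qed

\section{Proof of Proposition~\ref{prop:rigid}}\label{app:rigid}

\paragraph{Step 1: The system.}
Let $\Gamma_l$ be independent $N_l\times2^l$ standard Gaussian matrices, and put $\Sigma_l=\Gamma_l^\top\Gamma_l/N_l$. Define
\[
\tilde f_{l,j}\doteq\varepsilon_l\,(\Gamma_l)_{\omega_l,j},\qquad
f_{l,j}\doteq\varepsilon_l\,(\Gamma_l\Sigma_l^{-1/2})_{\omega_l,j}.
\]
The $f_{l,j}$ are centered and orthonormal. We have $\E\|\Sigma_l-I\|_{\HS}^2\le2\cdot4^l/N_l$. By Borel--Cantelli, almost surely for all large $l$, $\|\Sigma_l-I\|_{\HS}\le2^{-l}$ and all entries of $\Gamma_l$ are at most $l^3$ in absolute value. It follows that $|f_{l,j}|\le Cl^3$ and, for large $l$,
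\begin{equation}\label{eq:white}
\sum_j\|f_{l,j}-\tilde f_{l,j}\|^2=\|\Sigma_l^{1/2}-I\|_{\HS}^2\le4^{-l}.
\end{equation}

\paragraph{Step 2: Reformulation.}
Given an instrument, define $u_l(Z)\in\R^{N_l}$ and $\delta_l$ by
\[
u_l(Z)_\omega\doteq\E[\varepsilon_l\mathbf 1\{\omega_l=\omega\}\mid Z],\qquad\delta_l\doteq\E_Z|u_l(Z)|^2 .
\]
Because conditional expectation is positive, $u_l(Z)$ lies in the unit ball of $\ell_1$. In particular $\delta_l\le1$. Moreover $(\cT\tilde f_{l,j})_j=\Gamma_l^\top u_l(Z)$.

Fix an integer $a\ge2$ and consider only the levels $a\le l\le a^5$. They span a space of dimension $d\le2^{a^5+1}$. Suppose that $A$ has range in this space and $\|A\|\le1$. The matrix of $AA^*$ is $Q^\top Q$ for a $d\times d$ contraction $Q$ with column blocks $Q_l$. With $\Phi\doteq(\cT f_{l,j})_{l,j}$,
\begin{equation}\label{eq:two}
\|\cT A\|_{\HS}^2=\E_Z|Q\Phi|^2,\qquad\|D^{1/2}A\|_{\HS}^2=\sum_l\delta_l\|Q_l\|_{\HS}^2 .
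\end{equation}
For $u=(u_l)$ in the product of the $\ell_1$ balls, put
\[
\alpha(u)\doteq\Big|\sum_lQ_l\Gamma_l^\top u_l\Big|,\qquad
s(u)\doteq\Big(\sum_l|u_l|^2\|Q_l\|_{\HS}^2\Big)^{1/2}.
\]

\paragraph{Step 3: A fixed matrix $Q$.}
We claim that
\begin{equation}\label{eq:dev}
\E_\Gamma\sup_u|\alpha(u)-s(u)|\le Ca^{18}.
\end{equation}
Take independent standard Gaussians $\zeta_l\in\R$, $g_l\in\R^{2^l}$ and $h_l\in\R^{N_l}$. For $y\in\R^d$ with $|y|\le1$, put $v_l=Q_l^\top y$ and
\[
G_{u,y}\doteq\sum_l\big(u_l^\top\Gamma_lv_l+\zeta_l|u_l||v_l|\big),\qquad
H_{u,y}\doteq\sum_l\big(|u_l|\,g_l^\top v_l+|v_l|\,h_l^\top u_l\big).
\]
Then
\[
\E G_{u,y}G_{u',y'}-\E H_{u,y}H_{u',y'}
=\sum_l\big(|u_l||u_l'|-u_l^\top u_l'\big)\big(|v_l||v_l'|-v_l^\top v_l'\big)\ge0,
\]
with equality when $u=u'$. So (F3) applies. Furthermore,
\[
\Big|\max_yG_{u,y}-\alpha(u)\Big|\le\sum_l|\zeta_l|,\qquad
\Big|\max_yH_{u,y}-\Big|\sum_l|u_l|Q_lg_l\Big|\,\Big|\le\sum_l\max_\omega|h_{l,\omega}| .
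\]
Both right-hand sides have mean at most $Ca^5(\log N_{a^5})^{1/2}\le Ca^{18}$.

For fixed numbers $\rho_l\in[0,1]$, the variable $|\sum_l\rho_lQ_lg_l|$ is a $1$-Lipschitz function of $g=(g_l)$. By (F4), it differs from its $L_2$ norm $(\sum_l\rho_l^2\|Q_l\|_{\HS}^2)^{1/2}$ by more than $1+x$ with probability at most $2e^{-x^2/2}$. Rounding each $\rho_l$ to a multiple of $1/d$ changes this difference by at most $(|g|+\sqrt d)/d$. A union bound over at most $(d+1)^{a^5}$ grid points gives
\[
\E\sup_u\Big|\,\Big|\sum_l|u_l|Q_lg_l\Big|-s(u)\Big|\le Ca^5 .
\]
The two inequalities of (F3) now bound $\E\sup(\alpha-s)$ and $\E\sup(s-\alpha)$ by $Ca^{18}$. Both suprema are nonnegative, as $u=0$ shows. This proves \eqref{eq:dev}.

\paragraph{Step 4: All matrices and all instruments.}
Let $\Delta_Q(\Gamma)$ be the supremum over instruments of
\[
\Big|\big(\E_Z\alpha(u(Z))^2\big)^{1/2}-\big(\E_Zs(u(Z))^2\big)^{1/2}\Big| .
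\]
By \eqref{eq:dev}, $\E\Delta_Q\le Ca^{18}$. The second term does not involve $\Gamma$. The first is a seminorm in $\Gamma$. Since $\cT$ and $Q$ are contractions, it is at most
\[
\Big(\sum_{l,j}\|\tilde f_{l,j}\|^2\Big)^{1/2}\le N_a^{-1/2}\Big(\sum_l\|\Gamma_l\|_{\HS}^2\Big)^{1/2}.
\]
Thus $\Delta_Q$ is $N_a^{-1/2}$-Lipschitz, and (F4) gives $\mathbb P(\Delta_Q>Ca^{18}+1)\le e^{-N_a/2}$.

The contractions have a $d^{-1/2}$-net in operator norm of size at most $(1+2\sqrt d)^{d^2}\le e^{d^3}$. Since $d^3\le8N_a^{1/2}$, Borel--Cantelli shows that almost surely, for all $a\ge a_0$, we have $\Delta_Q\le Ca^{18}+1$ on the whole net. Fix such a realization that also satisfies Step 1.

By \eqref{eq:white}, replacing $\tilde f$ with $f$ changes the first term by at most one. Moving from a net point to a general $Q$ changes $Q$ by at most one in Hilbert--Schmidt norm. Since $\E_Z\Phi\Phi^\top\preceq I$, it changes each norm in \eqref{eq:two} by at most one. So \eqref{eq:rigid} holds on the levels $a\le l\le a^5$, with $Ca^{18}$ in place of $\tau_M$.

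Given $M$, take $a=\max\{a_0,\lceil M^{1/5}\rceil\}$. The levels below $a$ span fewer than $2^a$ dimensions. Removing them from $A$ changes each norm in \eqref{eq:rigid} by at most $2^{a/2}\|A\|$. The total error is at most $C2^{M^{1/5}}\|A\|$. \qed

\medskip\noindent
Rigidity controls the variance in Lemma~\ref{lem:risk} as follows.

\begin{lemma}\label{lem:var}
Let $V\subset W\subset\cW_M$ be subspaces, and suppose that $\langle g,Dg\rangle\ge\delta\|P_Vg\|^2$ for all $g\in W$. Then
\[
\sqrt\delta\,\|P_VS\|_{\HS}\le\sqrt{\dim V}+\tau_M\|S\|+\|(I-P_W)S\|_{\HS}.
\]
\end{lemma}

\begin{proof}
Let $Q$ project $\cH$ onto $S^*V$, and put $A=P_WSQ$. Then $P_VA=P_VS$, so $\|D^{1/2}A\|_{\HS}\ge\sqrt\delta\|P_VS\|_{\HS}$. Since $\|\cT S\|\le1$, we have $\|\cT A\|_{\HS}\le\sqrt{\dim V}+\|(I-P_W)S\|_{\HS}$. Apply \eqref{eq:rigid}.
\end{proof}

\section{Proof of Theorem~\ref{thm:below}}\label{app:below}

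\paragraph{Step 1: The kernel.}
Let $\Lambda(k)=\lfloor k/t\rfloor$ if $t>0$, and $\Lambda(k)=k^2$ if $t=0$. Thus $k\le\Lambda(k)\le Ck^2$. For $j\in I_k$ put
\[
\varphi_j\doteq\frac1{\sqrt{\Lambda(k)-k+1}}\sum_{l=k}^{\Lambda(k)}f_{l,j}.
\]
The upper levels of $\varphi_j$ will carry the link condition to eigenfunctions of much higher index.

The functions of $X_1,\dots,X_l$ that are orthogonal to all functions of $X_1,\dots,X_{l-1}$ form a finite-dimensional space containing $\eta_l$ and the $f_{l,j}$. Complete these to an orthonormal basis of that space, take the union over $l$, and add the constant function. Then, for each $j\in I_k$, rotate the group $\{f_{l,j}:k\le l\le\Lambda(k)\}$ so that it contains $\varphi_j$. These groups are disjoint. We obtain an orthonormal basis consisting of the $\varphi_j$, the $\eta_k$ and further functions $g_1,g_2,\dots$. Its linear span consists of all functions of finitely many coordinates.

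Give \emph{grade} $k$ to $\eta_k$ and to the $\varphi_j$ with $j\in I_k$. Give the $g_i$ strictly increasing positive integer grades $k_i$, so large that $g_i$ depends only on $X_1,\dots,X_{k_i}$ and $g_i^2\le2^{k_i}$. Define
\[
k^{(t)}(x,x')\doteq c_0\sum_e2^{-\operatorname{grade}(e)/p}\,e(x)e(x'),
\]
where $e$ runs over the basis. The series converges uniformly, because $p<1$ and $|\varphi_j|\le Ck^7$ for $j\in I_k$. There are between $2^{k-1}+1$ and $2^{k-1}+2$ functions of grade $k$. So, for small $c_0$, the kernel is continuous and satisfies Assumption~\ref{as:ker}. It is universal by the Stone--Weierstrass theorem.

\paragraph{Step 2: Every admissible instrument is strong.}
Take a model in $\cP_R^{\id}$. Given $l$, let $k$ be the least integer with $\Lambda(k)\ge l$. Then $k\le l\le Ck^2$ and $k=tl+O(\sqrt l)$. For $j\in I_k$, \eqref{link} applied to $f_{l,j}\in\cH$ gives
\[
\|\cT f_{l,j}\|^2\ge c\,2^{-k\theta}\langle f_{l,j},\varphi_j\rangle^2\ge c\,2^{-k\theta}k^{-2}.
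\]
Apply \eqref{eq:rigid} to the projection onto the span of these $2^{k-1}$ functions:
\[
\sqrt{2^{k-1}\delta_l}\ \ge\ c\,2^{k(1-\theta)/2}k^{-1}-C2^{Ck^{2/5}} .
\]
Since $\theta<1$, the first term dominates. Hence, for some $l_0$ independent of the model,
\begin{equation}\label{eq:delta}
\delta_l\ge c\,2^{-k\theta}k^{-2}\ge2^{-t\theta l-C\sqrt l},\qquad l\ge l_0 .
\end{equation}

\paragraph{Step 3: Upper bound.}
Let $J=2^K$ and $K'=\lceil\gamma K/(1-p)\rceil$. Let $V$ and $W$ be the spans of the $\varphi_j$ with grades in $[l_0,K]$ and $[l_0,K']$ respectively. Then $W\subset\cW_M$ for $M=\Lambda(K')$, and $\tau_M=J^{o(1)}$.

The matrix $\langle\varphi_j,D\varphi_{j'}\rangle$ is diagonal, and its entry for $j\in I_k$ is at least $\delta_k/\Lambda(k)$. By \eqref{eq:delta}, the hypothesis of Lemma~\ref{lem:var} holds with $\delta=J^{-t\theta-o(1)}$.

Only $O(K)$ basis functions of grade at most $K'$ lie outside $W$. By \eqref{eq:S},
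\[
\|(I-P_W)S\|_{\HS}^2\le CKJ^\theta+C2^{K'(1-1/p)}J^{\gamma/p}\le CKJ^\theta .
\]
The first $J$ eigenfunctions have grade at most $K$. Lemma~\ref{lem:var} therefore gives
\[
v_J\le\|P_VS\|_{\HS}^2+\|(I-P_W)S\|_{\HS}^2\le J^{t\theta+o(1)}(J+J^\theta)=J^{1+t\theta+o(1)} .
\]
Lemma~\ref{lem:risk} with $J\asymp n^{p/(\beta+p+t(\gamma-1))}$ yields the upper bound.

\paragraph{Step 4: Lower bound.}
Mix the instruments $(X_1,\dots,X_{\Lambda(k)})$, $k\ge1$, with probabilities $w_k\propto2^{-k\theta}$. The $k$th instrument determines every basis function of grade $k$. By \eqref{eq:mix}, \eqref{link} holds on all of $\cH$ for small $R$.

The $k$th conditional expectation vanishes on $\operatorname{span}\{\varphi_j:j\in I_K\}$ unless $\Lambda(k)\ge K$, which requires $k\ge tK$. The mixture is therefore $(2^{K-1},C2^{-t\theta K})$-hard for all $K$. Lemma~\ref{lem:fano} gives the matching lower bound. The statement about the set of exponents follows from \eqref{eq:range}. \qed

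\section{Proof of Theorem~\ref{thm:kiv}}\label{app:kiv}

Mix the instruments $\big((\varepsilon_l,\omega_l)_{l\ge1},\eta_1,\dots,\eta_k\big)$ with probabilities $w_k\propto2^{-k\theta}$. As in Step 4 above, \eqref{link} holds on all of $\cH$. Each $\varphi_j$ is a function of $Z$. Hence $C_F\varphi_j=\nu_j\varphi_j$, where $\nu_j$ is its eigenvalue for $L_X$.

Choose $K$ so that the eigenvalue $\mu$ of $\eta_K$ satisfies $\mu\asymp n^{-1/(\beta+\gamma p)}$. Put $\lambda_0=\mu^\gamma$, $h_*=B\mu^{\beta/2}\eta_K$, and $Y=\cT h_*+\xi$ as in Lemma~\ref{lem:fano}. Given $Z_1,\dots,Z_n$, the error $\bar h_\lambda-h_*$ is Gaussian in $\cH$, with mean $-\lambda(\hat C_F+\lambda)^{-1}h_*$ and covariance $n^{-1}\sigma_0^2\,\hat C_F(\hat C_F+\lambda)^{-2}$.

We show that the conditional mean squared $L_2$ error is at least $c\mu^\beta$ with probability at least $1/2$. This suffices. Indeed, a Gaussian vector $G$ satisfies $\E\|G\|^4\le3(\E\|G\|^2)^2$, so the Paley--Zygmund inequality gives $\|G\|^2\ge\frac12\E\|G\|^2$ with probability at least $1/12$.

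\paragraph{Bias for $\lambda\ge\lambda_0$.}
The function $w=\sqrt\mu\,\eta_K$ has unit norm in $\cH$. By Jensen's inequality, the $\eta_K$-coefficient of the mean has absolute value
\[
B\mu^{\beta/2}\langle w,\lambda(\hat C_F+\lambda)^{-1}w\rangle_{\cH}\ \ge\ \frac{B\mu^{\beta/2}\lambda}{\lambda+\langle w,\hat C_Fw\rangle_{\cH}} .
\]
Since $\E\langle w,\hat C_Fw\rangle_{\cH}=\mu\sum_{k\ge K}w_k\le C\lambda_0$, Markov's inequality proves the claim.

\paragraph{Variance for $\lambda\le\lambda_0$.}
The covariance decreases in $\lambda$, so we may take $\lambda=\lambda_0$. Since $\gamma(1-p)<1\le\beta$, the product $n\lambda_0$ grows polynomially. By (F5), $(\hat C_F+\lambda_0)^{-1}\preceq3(C_F+\lambda_0)^{-1}$ with probability at least $3/4$.

There are $q\asymp\lambda_0^{-p}$ indices with $\nu_j\ge6\lambda_0$. For these, put $y_j=\sqrt{\nu_j}\,\varphi_j$. On the event above, $\langle y_j,\hat C_F(\hat C_F+\lambda_0)^{-1}y_j\rangle_{\cH}\ge1/2$. By Cauchy--Schwarz, the conditional variance of $\langle\bar h_{\lambda_0},\varphi_j\rangle$ is at least $\sigma_0^2/(4nb_j)$, where $b_j\doteq\langle y_j,\hat C_Fy_j\rangle_{\cH}/\nu_j$ has mean one.

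With probability at least $3/4$ we have $\sum_jb_j\le4q$, and hence $\sum_j1/b_j\ge q/4$. On both events, the total variance is at least $cq/n\asymp\mu^\beta$. \qed

\section{Proof of Theorem~\ref{thm:nonid}}\label{app:nonid}

Take the kernel whose eigenfunctions are the $f_{l,i}$, with eigenvalues
\[
c_0\,\iota(l,i)^{-1/p},\qquad \iota(l,i)\doteq\min\{2^{\sqrt l}\,i,\ 2^l\}.
\]
For $x\ge2$, the number of pairs with $\iota\le x$ lies between $x/2$ and $Cx$. Also $|f_{l,i}|\le C(\log\iota)^6$. For small $c_0$, the kernel is therefore continuous and satisfies Assumption~\ref{as:ker}. The eigenfunction $e_j$ has $\iota\asymp j$. Fix a model in $\cP_R$.

\paragraph{Step 1: A dichotomy.}
Put $\chi=4\theta/(1-\theta)$. We show that every large level $l$ satisfies
\[
\|\cT P_l\|_{\HS}^2\le C8^{\sqrt l}\quad\text{(weak)}\qquad\text{or}\qquad
\delta_l\ge c\,2^{-\chi\sqrt l}\quad\text{(strong)}.
\]
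If $2^l\delta_l\le8^{\sqrt l}$, the level is weak by \eqref{eq:rigid}. Otherwise let $q=\lceil8^{\sqrt l}/\delta_l\rceil\le2^l$ and $M=\lceil l^{5/2}\rceil$. Then $\tau_M\le C2^{\sqrt l}=o(\sqrt{q\delta_l})$, so \eqref{eq:rigid} gives $\sum_{i\le q}\|\cT f_{l,i}\|^2\le4q\delta_l$. Hence $\|\cT f\|^2\le8\delta_l\|f\|^2$ on a subspace $V\subset\operatorname{span}\{f_{l,i}:i\le q\}$ of dimension at least $q/2$.

Let $\mu$ be the eigenvalue of $f_{l,q}$. For $f\in V$ we have $\|f\|_{\cH}^2\le\|f\|^2/\mu$ and $\cT\Pi f=\cT f$. Apply \eqref{eq:energy} to $\Pi f$ with $a=0$ and $\lambda=(R^2\mu/8)^\gamma$:
\[
\|\Pi f\|^2\le\big(\tfrac18+C_2\,\delta_l\,\mu^{1-\gamma}\big)\|f\|^2 .
\]

Suppose that $C_2\delta_l\mu^{1-\gamma}\le1/8$, so that $\|\Pi f\|\le\|f\|/2$. Define $A:V\to\cW_M$ by $Af=P_{\cW_M}(f-\Pi f)$. Then
\[
\|A\|\le3/2,\qquad \|D^{1/2}A\|_{\HS}^2\ge q\delta_l/8 .
\]
On the other hand, $\cT(f-\Pi f)=0$, and the eigenvalues outside $\cW_M$ are at most $c_02^{-\sqrt M/p}$. Since $\|f-\Pi f\|_{\cH}\le\|f\|_{\cH}$ and $\mu\ge c_02^{-l/p}$,
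\[
\|\cT A\|_{\HS}^2\le q\,2^{(l-\sqrt M)/p}\le1 .
\]
This contradicts \eqref{eq:rigid}. Therefore
\[
\delta_l\ge c\mu^{\gamma-1}\ge c\,(2^{\sqrt l}q)^{-\theta}\ge c\,(16^{-\sqrt l}\delta_l)^\theta,
\]
and the level is strong.

\paragraph{Step 2: The variance.}
Fix a small $\epsilon>0$. We split the eigenfunctions $e_j$, $j\le J$, into three groups.

The first group contains those with $j\le J^{1-\epsilon}$ and those whose level satisfies $2^{\sqrt l}>J^\epsilon$. For large $J$, such a level supplies at most $CJ2^{-\sqrt l}$ functions. The group thus has at most $J^{1-\epsilon+o(1)}$ members. By \eqref{eq:S}, it contributes at most $J^{1+\theta-\epsilon+o(1)}$ to $v_J$. All remaining functions have $c\log J\le l\le(\epsilon\log_2J)^2$, so Step 1 applies to their levels.

The second group contains the remaining functions on weak levels. By the last bound in \eqref{eq:S}, it contributes at most
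\[
C\,J^{2\gamma/p-2(1-\epsilon)/p}\,J^{3\epsilon}\log^2J=J^{2\theta+(3+2/p)\epsilon+o(1)} .
\]

The third group lies on strong levels, where $\delta_l\ge cJ^{-\chi\epsilon}$. Apply Lemma~\ref{lem:var} with $V$ the span of this group, $W=\cW_M$ and $M=\lceil(\log_2J)^3\rceil$. Here $\tau_M=J^{o(1)}$, and \eqref{eq:S} gives
\[
\|(I-P_W)S\|_{\HS}^2\le CJ^{\gamma/p}\,2^{\sqrt M(1-1/p)}=o(1).
\]
This group therefore contributes at most $J^{1+\chi\epsilon+o(1)}$.

Since $0<\theta<1$, all three exponents are below $1+\theta$ when $\epsilon$ is small. The choice of $\epsilon$ does not depend on $R$. Lemma~\ref{lem:risk} now gives $r(k_X)>r_{\IV}$. \qed

\section{Auxiliary Results}\label{app:aux}

\paragraph{(F1) Kashin representations \cite{Kas,LV}.}
There is a universal $C_1$ with the following property. For each $J$ there are $\phi_1,\dots,\phi_{2J}\in\R^J$ with $\sum_v\phi_v\phi_v^\top=I$ such that every $y\in\R^J$ can be written as $\sum_vc_v\phi_v$ with $\max_v|c_v|\le C_1|y|/\sqrt J$.

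\paragraph{(F2) Bipartite Ramanujan multigraphs \cite{MSS}.}
For all $q\ge2$ and $b\ge3$ there are permutations $\sigma_1,\dots,\sigma_b$ of $\{1,\dots,q\}$ such that
\[
\sum_v\Big(\sum_{i\le b}\alpha_{\sigma_i(v)}\Big)^2\le4(b-1)|\alpha|^2\qquad\text{whenever }\sum_v\alpha_v=0 .
\]

\paragraph{(F3) Slepian--Gordon comparison \cite{Gor}, \cite[Section 3.3]{LT}.}
Let $G_{u,y}$ and $H_{u,y}$ be continuous centered Gaussian processes on a product of compact metric spaces. Suppose that $\E G_{u,y}G_{u',y'}\ge\E H_{u,y}H_{u',y'}$, with equality when $u=u'$. Then, for every continuous deterministic function $s$,
\begin{align*}
\E\max_u\max_y\,(G_{u,y}-s(u))&\le\E\max_u\max_y\,(H_{u,y}-s(u)),\\
\E\min_u\max_y\,(G_{u,y}-s(u))&\ge\E\min_u\max_y\,(H_{u,y}-s(u)).
\end{align*}

\paragraph{(F4) Gaussian concentration \cite[Chapter 1]{LT}.}
A $\rho$-Lipschitz function of a standard Gaussian vector has variance at most $\rho^2$. It exceeds its mean by more than $x$ with probability at most $e^{-x^2/(2\rho^2)}$.

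\paragraph{(F5) Covariance concentration \cite[Lemma 17]{FS}, \cite[Appendix G]{MLCG}.}
Fix an instrument with $C_F\ne0$. If $\lambda_n\le1$ and $n\lambda_n/\log n\to\infty$, then $(\hat C_F+\lambda_n)^{-1}\preceq3(C_F+\lambda_n)^{-1}$ with probability tending to one.

\end{document}
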